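# On the Burden of Overlapping Groups: A Sharp Uncertainty Relation for Fair Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalized Coverage and Equalized Set Size are known to conflict when a fixed score is thresholded on disjoint groups. That conflict disappears once general randomized sets are allowed. We show that overlapping groups create a conflict that no model, score or calibration policy can remove, and we determine its worst-case magnitude. Suppose there are $L$ labels and each group, treated alone, can reach coverage $1-\alpha$ with expected size $\lambda$. First, a single policy gives all such groups coverage at least $1-\alpha-\varepsilon$ and size at most $\lambda+\delta$ whenever

$$\Big(\frac{\varepsilon}{\alpha}+\frac{\delta}{L-\lambda}\Big)\Big(\frac{\delta}{\lambda}+\frac{\varepsilon}{1-\alpha}\Big)\ \ge\ \frac14 .$$

Second, the constant $1/4$ is asymptotically optimal along the whole curve, already for four groups. Thus keeping coverage costs $\frac12\sqrt{\lambda(L-\lambda)}$ extra labels, and keeping size costs $\frac12\sqrt{\alpha(1-\alpha)}$ in coverage. Third, for any score and any VC class of groups, a distribution-free procedure approaches this curve with a sample size that is optimal up to a logarithm at fixed accuracy.

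## 1 Introduction

Conformal prediction (CP) turns a nonconformity score into sets that contain the true label with probability $1-\alpha$. Two fairness criteria are prominent for these sets. Equalized Coverage [19] asks that every group receive the nominal coverage. Equalized Set Size [8] asks that no group receive larger sets than another.

Gao et al. [10] showed that thresholding a fixed score on disjoint, prespecified groups cannot in general meet both criteria. They left open what happens for learned policies, adaptive subgroups and finite samples. The underlying question is whether the conflict belongs to the policy family or to the prediction problem itself.

For disjoint groups it belongs to the policy family. If every group can reach coverage $1-\alpha$ with size at most $\lambda$, randomization gives every group exactly these values (Remark 1). Protected groups usually overlap, however. A group meets its targets by spending its miscoverage on some members and its labels on others. Two groups may therefore want opposite sets for the same person. We determine how much this disagreement can cost.

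The paper makes three contributions.

- We give an explicit policy that serves all measurable subgroups at once, with the trade-off displayed in the abstract. It thresholds the label probabilities at a pooled level perturbed by Laplace noise on the log scale.
- We prove a matching impossibility theorem for arbitrary policies. It holds even when the distribution is known and all groups have the same coverage-calibrated set size.
- We approach the trade-off from calibration data with an arbitrary score, and prove a nearly matching lower bound on the sample size.

For example, if each group alone can reach 90% coverage with average size $\lambda$, then all groups together can reach 75% at that size. No figure above 75% holds in general.

Section 2 discusses earlier work. Section 3 gives the population results, Section 4 the finite-sample results, and Section 5 the limitations. All proofs are in the appendix.

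## 2 Related Work

**Fairness criteria in CP.** Equalized Coverage is due to Romano et al. [19]. Cresswell et al. [8] proposed Equalized Set Size on the basis of experiments with human decision makers. The closest work to ours is [10], from which we borrow the term *uncertainty relation*. Its bound on the coverage cost of equalizing size vanishes when all groups have the same coverage-calibrated size. Our impossibility theorem holds in exactly that case. Tilted Mondrian [11] adjusts scores to reduce disparities within strata of disjoint groups, and bounds the possible reduction.

**Overlapping groups.** Coverage on overlapping or adaptively selected groups is studied in [1, 2, 12, 14, 22]. Kiyani et al. [15] minimize population-average size under such constraints. We ask instead how far each group must be pushed from what it could obtain alone. To our knowledge, this price has not previously been determined.

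**Multi-group learning.** For a single additive loss, overlap is free at the population level: one predictor matches every group's best predictor [4, 20, 21]. Blum and Lykouris [4] showed by example that this fails for the average of false positive and false negative rates. Their example uses unequal base rates. In our setting all groups have identical targets, and we obtain the sharp trade-off.

**Techniques.** At $\varepsilon=\alpha/2$ and $\delta=\lambda/2$, our relation gives a factor $3/2$ in both criteria. This is also the optimal ratio for task-independent fractional scheduling on two machines [7]. That problem corresponds to dropping the two cross terms from our product, and its shared-task obstruction is the core of our lower bound. The cross terms are what make exact coverage attainable and produce the square-root laws. Our calibration procedure combines Blackwell's minimax argument [3, 16], sleeping experts [9] and the multiplicative update of [6].

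## 3 Overlapping Groups and the Coverage–Size Trade-off

We first ask what one policy can promise to all groups, and then whether any policy can promise more.

### 3.1 Policies and Feasible Groups

Let $(X,Y)$ take values in $\mathcal X\times\mathcal Y$ with $|\mathcal Y|=L$, and write $\pi(y\mid x)$ for the conditional label probabilities. A *policy* is any randomized set predictor. We identify it with its inclusion probabilities $\theta:\mathcal X\times\mathcal Y\to[0,1]$.

A *group* is any measurable $g\subseteq\mathcal X$ with $p_g:=\mathbb P(X\in g)>0$. Its miscoverage and expected size are

$$m_g(\theta)=\mathbb E[1-\theta(X,Y)\mid X\in g],\qquad \ell_g(\theta)=\mathbb E\Big[\sum_y\theta(X,y)\,\Big|\,X\in g\Big].$$

For a score $S$, let $C_t(x)=\{y:S(x,y)\le t\}$. As in [10], $q_g$ is the $(1-\alpha)$-quantile of $S(X,Y)$ in group $g$, and $\lambda_g:=\ell_g(C_{q_g})$ is the coverage-calibrated size. Throughout, $0<\alpha\le\frac12$ and $0<\lambda\le L/2$.

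**Definition 1.** A group $g$ is *feasible* if some policy $h$, which may depend on $g$, has $m_g(h)\le\alpha$ and $\ell_g(h)\le\lambda$. A pair $\varepsilon,\delta\ge0$ is *achievable* if, under every distribution, there is one policy $\theta$ such that every feasible group satisfies

$$m_g(\theta)\le\alpha+\varepsilon,\qquad \ell_g(\theta)\le\lambda+\delta. \tag{1}$$

In particular, a group is feasible if $\lambda_g\le\lambda$ for some score. Condition (1) reads the two criteria as a common coverage floor and a common size cap. Section 3.4 treats literal equality.

**Remark 1.** Disjoint feasible groups incur no distortion. On each group, thin $h$ until its coverage is exactly $1-\alpha$. Then mix it with the constant policy $\theta\equiv1-\alpha$, which has the same coverage and size $(1-\alpha)L\ge\lambda$. A suitable mixture has size exactly $\lambda$.

Define the two distortion factors and their product:

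$$a=\frac\varepsilon\alpha+\frac\delta{L-\lambda},\qquad b=\frac\delta\lambda+\frac\varepsilon{1-\alpha},\qquad \Pi=ab.$$

### 3.2 One Policy for All Subgroups

The *Laplace policy* with scale $\tau>0$ draws $Z$ with density $\frac12e^{-|z|}$ and outputs

$$C(x)=\{y:\pi(y\mid x)\ge 2\tau e^{Z}\}.$$

Its inclusion probabilities are $\psi(\pi(y\mid x)/\tau)$, where $\psi(r)=r/4$ for $r\le2$ and $\psi(r)=1-1/r$ for $r\ge2$. Both $\psi(r)$ and $r(1-\psi(r))$ are concave, so size and miscoverage can both be bounded by tangent lines.

**Theorem 1 (Achievability).** *Every pair with $\Pi\ge\frac14$ is achievable. When $\Pi=\frac14$, the Laplace policy with scale $\tau_0=\alpha a/\lambda$ satisfies (1) for every feasible group.*

**Take-away.** The cost of overlap is bounded independently of the number of groups. The policy does not need to know the groups, so they may be chosen after it is deployed.

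### 3.3 The Uncertainty Relation

Put $\omega=3\sqrt{\alpha\lambda/L}+5/\lambda$.

**Theorem 2 (Uncertainty relation for arbitrary policies).** *Let $\alpha\le\frac14$ and $21\le\lambda\le L/4$. Every achievable pair satisfies*

$$\sqrt\Pi\ \ge\ \tfrac12-\omega .$$

*More precisely, if this inequality fails, there are a distribution on nine covariate values, a score and four groups such that:*

1. *on each group, $C_{q_g}$ has coverage exactly $1-\alpha$ and expected size exactly $\lambda$;*
2. *no policy satisfies (1) on all four groups.*

**Take-away.** Four groups are asymptotically as hard as all measurable subgroups. More data or a better model cannot remove the distortion.

Since $\sqrt\Pi$ is homogeneous of degree one in $(\varepsilon,\delta)$, the two theorems locate the optimal frontier within a factor $1-2\omega$ along every ray. The two axes give the following.

**Corollary 1 (Square-root laws).** *Under the conditions of Theorem 2, let $\delta^*$ be the infimum of achievable $\delta$ at $\varepsilon=0$, and $\varepsilon^*$ the infimum of achievable $\varepsilon$ at $\delta=0$. Then*

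$$\frac{\delta^*}{\sqrt{\lambda(L-\lambda)}}\in\big[\tfrac12-\omega,\tfrac12\big],\qquad \frac{\varepsilon^*}{\sqrt{\alpha(1-\alpha)}}\in\big[\tfrac12-\omega,\tfrac12\big].$$

The first law has a sharp form for small sets too. Call a group *strongly feasible* if the policy $h$ in Definition 1 can be chosen to always contain a designated label $y_0(x)$, such as the top-ranked one.

**Proposition 1 (Small sets).** *Let $\lambda>1$. One policy gives every strongly feasible group coverage at least $1-\alpha$ and size at most $\lambda+\frac12\sqrt{(\lambda-1)(L-\lambda)}$.*

*Conversely, fix $\alpha,\lambda$ and let $L\to\infty$. There are two strongly feasible groups, the population and one subgroup, such that covering both at level $1-\alpha$ forces size at least $(\frac12-o(1))\sqrt{(\lambda-1)L}$ on one of them.*

**Take-away.** With $L=1001$ and $\lambda=3.5$, the bounds in the proof put the worst-case size between 24.3 and 28.5 labels.

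### 3.4 Literal Equalization

**Proposition 2 (Exact equality costs more).**

1. *For an integer $k$ with $\frac12\sqrt{\lambda L/\alpha}\le k\le L$, outputting the $k$ most probable labels gives every feasible group coverage at least $1-\alpha$ and size exactly $k$.*
2. *For fixed $\alpha$, fixed $\lambda>1$ and large $L$, there are four feasible groups on which coverage at least $1-\alpha$ and exactly equal sizes force size at least $\frac12\lfloor\sqrt{(\lambda-1)L/\alpha}\rfloor$.*
3. *There are two groups, feasible with $\lambda=1$, on which coverage exactly $1-\alpha$ forces size at least $(L-1)/4$ on one of them.*

**Take-away.** Exactly equal sizes cost a further factor of about $\alpha^{-1/2}$. Forbidding over-coverage can cost a constant fraction of all labels.

## 4 Distribution-Free Calibration

The Laplace policy uses the unknown $\pi$. We now replace $\pi$ by an arbitrary score $S$ and $2n$ i.i.d. observations. Some restriction on the groups is necessary, as Theorem 4 confirms. Let $\mathcal G$ be a countable class with VC dimension at most $d\ge1$.

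Fix $(\varepsilon,\delta)$ with $\Pi=\frac14$, and define

$$\bar\varepsilon=\alpha a=\varepsilon+\frac{\alpha\delta}{L-\lambda},\qquad \tau_0=\frac{\bar\varepsilon}\lambda,\qquad u=\frac{\alpha a}{1-\alpha},\qquad v=\frac{\lambda b}{L-\lambda}. \tag{2}$$

Given an accuracy $\gamma\in(0,1]$, put $\tau=(1-\gamma/4)\tau_0$ and $\eta=\gamma/400$.

### 4.1 The Calibration Procedure

**Step 1: discretize.** Let $\mathcal G_0\subseteq\mathcal G$ contain one group for each membership pattern on the first $n$ observations. Let $T_0$ consist of their scores and $-\infty$.

**Step 2: form tests.** Each pair $(g,t)\in\mathcal G_0\times T_0$ gives four tests. At a point $(x,y)$, write $H=C_t(x)$. The pair is *active* if $x\in g$ and $\tau|H|\le1$. For $\theta\in[0,1]^{\mathcal Y}$, a test has residual $r=A-B$. We set $A=B=0$ if the pair is inactive, and otherwise use the following values.

| Test | $A$ | $B$ |
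|---|---|---|
| 1 | $(1-\theta_y)\mathbf 1\{y\in H\}$ | $\tau\lvert H\rvert$ |
| 2 | $2v\,\mathbf 1\{y\notin H\}$ | $\theta_y\mathbf 1\{y\notin H\}+4v^2\tau(L-\lvert H\rvert)$ |
| 3 | $\tau\sum_{z\in H}\theta_z$ | $u^2\mathbf 1\{y\in H\}+(1-2u)\tau\lvert H\rvert$ |
| 4 | $\tau\sum_{z\notin H}\theta_z$ | $\frac14\mathbf 1\{y\notin H\}$ |

**Lemma 1 (One-step solvability).** *For every $x$ and all nonnegative weights $W_j$ on the tests, some $\theta\in[0,1]^{\mathcal Y}$ satisfies $\tau\sum_z\theta_z\le\frac14$ and $\sum_jW_jr_j(\theta,x,y)\le0$ for every $y$.*

**Step 3: reweight.** Start with unit weights and pass through the remaining $n$ observations. In round $i$, define $\theta_i(x,\cdot)$ for each $x$ as the minimum-norm solution of the linear inequalities in Lemma 1. Multiply $W_j$ by $1+\eta r_{j,i}$, where $r_{j,i}$ is the residual of $\theta_i$ at the current observation. Output $\hat\theta=\frac1n\sum_i\theta_i$.

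### 4.2 Finite-Sample Guarantees

**Theorem 3 (Distribution-free attainment).** *There is an absolute constant $C$ with the following property. For every distribution, score and $\xi\in(0,1)$, with probability at least $1-\xi$,*

$$m_g(\hat\theta)\le\alpha+\varepsilon,\qquad \ell_g(\hat\theta)\le(1+\gamma)(\lambda+\delta)$$

*hold simultaneously for all $g\in\mathcal G$ with $\lambda_g\le\lambda$ and*

$$np_g\ \ge\ C\,\frac{d\log(2n)+\log(2/\xi)}{\gamma^2\,\bar\varepsilon}.$$

**Take-away.** The population trade-off is available without estimating $\pi$. At $\varepsilon=0$, the procedure has training-conditional coverage $1-\alpha$ on each of these groups, with no additive error.

**Theorem 4 (Sample size lower bound).** *There is an absolute $c_0>0$ with the following property. Let $\alpha\le c_0$, $2\le\lambda\le c_0L$, $\Pi=\frac14$, $d\ge1$ and $0<p\le\alpha$. There are a score and a class $\mathcal G$ of VC dimension at most $d+1$ such that, if*

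$$np\le \frac{d}{128\,\bar\varepsilon},$$

*every procedure using $n$ observations fails with probability at least $\frac12$ under some distribution. Failure means that some $g\in\mathcal G$ with $p_g\ge p$ and $\lambda_g\le\lambda$ receives miscoverage above $\alpha+\varepsilon$ or size above $2(\lambda+\delta)$.*

**Take-away.** About $d/\bar\varepsilon$ observations per group are necessary and sufficient. For full coverage this is of order $(d/\alpha)\sqrt{L/\lambda}$.

## 5 Conclusion

Over arbitrary policies, the conflict between a common coverage floor and a common size cap is caused by overlap. Its worst case is described by the curve $\Pi=\frac14$, which can be approached from calibration data.

The results have several limitations. They are worst-case statements, and we have not measured the distortion on real data. The frontier is sharp up to the factor $1-2\omega$, so its exact form for small label spaces remains open. The procedure assumes i.i.d. data, takes $\lambda$ as an input and enumerates membership patterns. Theorems 3 and 4 differ by a logarithm and do not settle the dependence on $\gamma$.

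## References

[1] T. Aldirawi, W. Guo. Group-conditional conformal risk control: exact guarantees, limits, and overlapping extensions. arXiv:2611.10472, 2026.

[2] R. F. Barber, E. Candès, A. Ramdas, R. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[4] A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[6] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[7] G. Christodoulou, E. Koutsoupias, A. Kovács. Mechanism design for fractional scheduling on unrelated machines. *ACM Trans. Algorithms*, 2010.

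[8] J. C. Cresswell, B. Kumar, Y. Sui, M. Belbahri. Conformal prediction sets can cause disparate impact. ICLR, 2025.

[9] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.

[10] Z. Gao, P. Liu, A. Y. Yang, M. Belbahri, J. C. Cresswell, M. Asgharian. On the burden of achieving fairness in conformal prediction. arXiv:2605.14260, 2026.

[11] Z. Gao, P. Liu, A. Y. Yang, M. Belbahri, J. C. Cresswell, M. Asgharian. Tilted Mondrian: triage and mitigation of fine-grained disparities in conformal prediction. arXiv:2610.24813, 2026.

[12] I. Gibbs, J. Cherian, E. Candès. Conformal prediction with conditional guarantees. *JRSS B*, 2025.

[13] D. Haussler, E. Welzl. Epsilon-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[14] C. Jung, G. Noarov, R. Ramalingam, A. Roth. Batch multivalid conformal prediction. ICLR, 2023.

[15] S. Kiyani, G. Pappas, H. Hassani. Length optimization in conformal prediction. NeurIPS, 2024.

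[16] D. Lee, G. Noarov, M. Pai, A. Roth. Online minimax multiobjective optimization: multicalibeating and other applications. NeurIPS, 2022.

[17] J. von Neumann. Zur Theorie der Gesellschaftsspiele. *Math. Annalen*, 1928.

[18] N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.

[19] Y. Romano, R. F. Barber, C. Sabatti, E. Candès. With malice toward none: assessing uncertainty via equalized coverage. *Harvard Data Science Review*, 2020.

[20] G. Rothblum, G. Yona. Multi-group agnostic PAC learnability. ICML, 2021.

[21] C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.

[22] Y. Zhou, M. Sesia. Conformal classification with equalized coverage for adaptively selected groups. NeurIPS, 2024.

## Appendix A: Technical Discussion

**Lemma 2 (Tangent bounds).** *For $r\ge0$ and $w\in[0,\frac12]$,*

$$r(1-\psi(r))\le(1-2w)r+4w^2,\qquad \psi(r)\le w^2r+1-2w .$$

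*Proof.* For $r\le2$, the gaps between the right and left sides are $(r/2-2w)^2$ and $(1-2w)\big(1-r(1+2w)/4\big)$. For $r\ge2$, the first gap is at least $(1-2w)^2$ and the second equals $(wr-1)^2/r$. All four are nonnegative. ∎

Since $\alpha\lambda\le(1-\alpha)(L-\lambda)$, comparing the coefficients of $\varepsilon$ and $\delta$ gives

$$\frac{\alpha}{1-\alpha}\,a\le b,\qquad \frac{\lambda}{L-\lambda}\,b\le a. \tag{3}$$

Now suppose $\Pi=\frac14$ and use the notation (2). We have $u\le a$ and $v\le b$ by the standing assumptions. Together with (3), this gives $u,v\le\min(a,b)\le\frac12$. Therefore the affine functions

$$M_\tau(m,s)=(1-2v)m+\tau s+4v^2\tau(L-s),$$

$$N_\tau(m,s)=\tfrac14m+u^2(1-m)+(1-2u)\tau s$$

are nondecreasing in $m$ and $s$. The identities $4v\tau_0(L-\lambda)=\alpha$ and $u(1-\alpha)=\tau_0\lambda$ yield

$$\begin{aligned}M_{\tau_0}(\alpha,\lambda)&=\alpha+\alpha(a-v)\le\alpha+\varepsilon,\\ N_{\tau_0}(\alpha,\lambda)/\tau_0&=\lambda+\lambda(b-u)\le\lambda+\delta.\end{aligned} \tag{4}$$

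The inequalities use $v\ge\delta/(L-\lambda)$ and $u\ge\varepsilon/(1-\alpha)$.

## Appendix B: Proofs of Theoretical Results

In all constructions, $\mathcal Y=\{0,\dots,L-1\}$. A covariate value is called an *atom*, and it is *easy* if its label is always $0$.

### Proof of Theorem 1

Scaling $(\varepsilon,\delta)$ down, we may assume $\Pi=\frac14$. Let $h$ witness the feasibility of $g$. Fix $(x,y)$ and abbreviate $\pi=\pi(y\mid x)$, $\theta=\psi(\pi/\tau_0)$ and $h=h(x,y)$.

Average the first bound of Lemma 2 at $w=\frac12$ and $w=v$, with weights $h$ and $1-h$. Do the same for the second bound at $w=u$ and $w=\frac12$. This gives

$$\pi(1-\theta)\le h\tau_0+(1-h)\big[(1-2v)\pi+4v^2\tau_0\big],$$

$$\tau_0\theta\le h\big[u^2\pi+(1-2u)\tau_0\big]+(1-h)\pi/4 .$$

Sum over $y$ and take expectations given $X\in g$. We obtain

$$m_g(\theta)\le M_{\tau_0}\big(m_g(h),\ell_g(h)\big),\qquad \tau_0\ell_g(\theta)\le N_{\tau_0}\big(m_g(h),\ell_g(h)\big).$$

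Monotonicity and (4) give (1). ∎

### Proof of Theorem 2

Assume $\sqrt\Pi<\frac12-\omega$. Increasing $\varepsilon$ slightly if necessary, we may assume $\Pi>0$. Put

$$\beta=\frac\lambda L,\quad \zeta=\sqrt{\alpha\beta},\quad \lambda'=\lambda-1,\quad \chi=1-\frac2{\lambda'}\ge0.9,\quad z=\sqrt{a/b}.$$

By (3),

$$\alpha z\le\sqrt{\alpha(1-\alpha)}\le0.44,\qquad \beta/z\le\sqrt{\beta(1-\beta)}\le0.44,\qquad \beta\le z^2 .$$

**Step 1: atoms.** For $0<s\le1/\alpha$, put $\rho_s=\alpha s/\lambda'$ and $k_s=\min\{L-1,\lfloor1/\rho_s\rfloor-1\}$. An atom of *type $s$* gives probability $\rho_s$ to each label in the *block* $\{1,\dots,k_s\}$, and the remaining probability to label $0$. Label $0$ is then a most probable label.

Since $1/\rho_s\ge\lambda'$, we have $\lfloor1/\rho_s\rfloor-1\ge\chi/\rho_s$. Also $\lambda'/(L-1)\le\beta$. Hence

$$\lambda'/k_s\le\max\{\beta,\alpha s\}/\chi. \tag{5}$$

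**Step 2: groups.** For $s<s'$, form a group from three atoms:

- a *low* atom of type $s$, with relative mass $\lambda'/(sk_s)$;
- a *high* atom of type $s'$, with relative mass $\lambda'/k_{s'}$;
- a private easy atom with the remaining mass.

By (5), this is possible when

$$\max\{\beta/s,\alpha\}+\max\{\beta,\alpha s'\}\le\chi. \tag{6}$$

Within the group, the low block has probability $\alpha$ and costs expected size $\lambda'/s$. The high block has probability $\alpha s'$ and costs $\lambda'$.

Use the score $S(x,0)=-2$ and $S(x,y)=-\pi(y\mid x)$ for $y\ne0$. Then $q_g=-\rho_{s'}$, and $C_{q_g}$ consists of label $0$ and the high block. Its coverage is $1-\alpha$ and its size is $\lambda$.

Define

$$c=\chi-\max\{\beta,\zeta,\alpha z\},\qquad c'=\chi-\max\{\alpha,\zeta,\beta/z\}.$$

Both are at least $0.46$. Take five atoms with types

$$s_1=\sqrt{\beta/\alpha},\quad s_2=\beta/c,\quad s_3=z,\quad s_4=c'/\alpha,\quad s_5=\sqrt{\beta/\alpha}.$$

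Take four groups whose (low, high) atoms are $(2,1)$, $(2,3)$, $(3,4)$ and $(5,4)$. In each pair the low type is smaller than the high type, and (6) holds by the definition of $c$ and $c'$.

Each group prescribes the ratio of the masses of its two atoms. The four pairs form a path, so these prescriptions are compatible. Normalizing the total mass gives the distribution and proves claim 1.

**Step 3: constraints on a policy.** Suppose a policy satisfies (1) on all four groups. We first modify it so that it always includes label $0$.

At an atom where its size is at least $1$, move inclusion probability from other labels to label $0$. At an atom where its size is $\sigma<1$, replace it by $\{0\}$. Neither change lowers coverage. The second adds size $1-\sigma$, which is at most the original miscoverage at that atom. So each group's size grows by at most $\alpha+\varepsilon$.

Let $\theta_i$ be the mean inclusion probability on the block of atom $i$ after this modification. Put $e=\varepsilon/\alpha$ and $f=(\delta+\alpha+\varepsilon)/\lambda'$. For a group with low atom $i$ and high atom $j$, the coverage and size constraints imply

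$$s_j(1-\theta_j)\le e+\theta_i,\qquad \theta_i/s_i\le f+1-\theta_j. \tag{7}$$

Substituting each into the other gives

$$\Big(1-\frac{s_i}{s_j}\Big)(e+\theta_i)\le e+s_if,\qquad \Big(1-\frac{s_i}{s_j}\Big)(f+1-\theta_j)\le f+\frac e{s_j}. \tag{8}$$

Apply (7) to the groups $(2,3)$ and $(3,4)$:

$$1=(1-\theta_3)+\theta_3\le\frac{e+\theta_2}z+z(f+1-\theta_4).$$

Next apply (8) to the groups $(2,1)$ and $(5,4)$. Their type ratios $\zeta/c$ and $\zeta/c'$ are at most $2.2\zeta$, so

$$1-2.2\zeta\le\frac ez+\frac{\beta f}{cz}+zf+\frac{z\varepsilon}{c'}. \tag{9}$$

**Step 4: comparison with $\Pi$.** We have

$$2\sqrt\Pi=\frac az+zb=\frac ez+\frac{\beta\delta}{(1-\beta)\lambda z}+\frac{z\delta}\lambda+\frac{z\varepsilon}{1-\alpha}. \tag{10}$$

Each of these four terms is at most $\frac12$, because $a/z=zb=\sqrt\Pi$. It follows that

$$z\Big(f-\frac\delta\lambda\Big)=\frac{z\delta/\lambda+\alpha z+z\varepsilon}{\lambda'}\le\frac{1.5}{\lambda'}.$$

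Since $\beta/(cz^2)\le2.2$, replacing both occurrences of $f$ in (9) by $\delta/\lambda$ lowers its right side by at most $4.8/\lambda'$.

The inequality $\Pi\le\frac14$ gives $\varepsilon\le\frac12\sqrt{\alpha(1-\alpha)}$ and $\delta\le\frac12\sqrt{\lambda(L-\lambda)}$. Hence $\beta\varepsilon/(1-\alpha)\le0.3\zeta$ and $\alpha\delta/(L-\lambda)\le0.3\zeta$. Using $1-\alpha-c'\le2/\lambda'+\zeta+\beta/z$, we get

$$\frac{z\varepsilon}{c'}-\frac{z\varepsilon}{1-\alpha}=\frac{z\varepsilon}{1-\alpha}\cdot\frac{1-\alpha-c'}{c'}\le2.2\Big(\frac1{\lambda'}+0.8\zeta\Big).$$

Using $1-\beta-c\le2/\lambda'+\zeta+\alpha z$ in the same way,

$$\frac{\beta\delta}{c\lambda z}-\frac{\beta\delta}{(1-\beta)\lambda z}\le2.2\Big(\frac1{\lambda'}+0.8\zeta\Big).$$

Combining these estimates with (9) and (10),

$$2\sqrt\Pi\ge1-5.72\zeta-9.2/\lambda'\ge1-2\omega .$$

This contradicts the assumption and proves claim 2. ∎

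Corollary 1 follows by setting $\varepsilon=0$ or $\delta=0$ in Theorems 1 and 2.

### Proof of Proposition 1

For the upper bound, always include $y_0(x)$. Repeat the proof of Theorem 1 on the other labels, with $(\lambda-1,L-1)$ in place of $(\lambda,L)$ and with $\varepsilon=0$. The only change is that $\mathbb E[\sum_{y\ne y_0}h\pi\mid X\in g]$ is now at most $1-m_g(h)$ rather than equal to it. This preserves the size bound.

For the converse, put $k=\lceil\sqrt{(\lambda-1)(L-1)}\rceil$ and $\mu=(\lambda-1)/k$. Use two atoms.

- Atom 1 has mass $\mu$. Its label is uniform on $\{1,\dots,k\}$ with probability $\alpha$, and is $0$ otherwise.
- Atom 2 has mass $1-\mu$. Its label is uniform on $\{1,\dots,L-1\}$ with probability $\alpha/(1-\mu)$, and is $0$ otherwise.

Atom 1 is a strongly feasible group, using the set $\{0\}$. The population is strongly feasible, using $\{0,\dots,k\}$ at atom 1 and $\{0\}$ at atom 2.

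Let $\theta_1,\theta_2$ be a policy's mean inclusion probabilities on the two blocks. Population coverage requires $\mu\alpha(1-\theta_1)+\alpha(1-\theta_2)\le\alpha$, that is, $1\le\theta_1+\theta_2/\mu$. A size cap $\Lambda$ on both groups gives $k\theta_1\le\Lambda$ and $(1-\mu)(L-1)\theta_2\le\Lambda$. Therefore

$$\Lambda\ge\Big(\frac1k+\frac1{\mu(1-\mu)(L-1)}\Big)^{-1}=\big(\tfrac12-o(1)\big)\sqrt{(\lambda-1)L}.\qquad∎$$

### Proof of Proposition 2

**Part 1.** Every label distribution is a mixture of uniform distributions on its $K$ most probable labels, $1\le K\le L$. Under one such component, the top-$k$ set has miscoverage

$$(1-k/K)_+\le\min\{1-k/L,\ K/(4k)\}.$$

Suppose $h$ has coverage $w$ under that component. Then $wK\le\sum_yh_y$, so the displayed miscoverage is at most $(1-w)(1-k/L)+\sum_yh_y/(4k)$. Averaging over the components and over a feasible group gives the bound $\alpha(1-k/L)+\lambda/(4k)$. This is at most $\alpha$ for the stated $k$.

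**Part 2.** Let $K=\lfloor\sqrt{(\lambda-1)L/\alpha}\rfloor$. The first group consists of three atoms:

- $x_1$, uniform on $K$ labels, with relative mass $(\lambda-1)/K$;
- $x_2$, uniform on all labels, with relative mass $\alpha$;
- an easy atom with the remaining mass.

It is feasible, by covering everything except $x_2$. Add another easy atom $x_0$, heavy enough that $\{x_0\}$, $\{x_0,x_1\}$ and $\{x_0,x_2\}$ are feasible.

A common size $\Lambda$ on these last three groups forces size $\Lambda$ at both $x_1$ and $x_2$. Coverage on the first group then requires

$$\frac{\lambda-1}K\Big(1-\frac\Lambda K\Big)\le\frac{\alpha\Lambda}L\le\frac{(\lambda-1)\Lambda}{K^2}.$$

Hence $\Lambda\ge K/2$.

**Part 3.** Let half of the population be easy. In the other half, let the label be uniform on the nonzero labels with probability $2\alpha$, and $0$ otherwise. The set $\{0\}$ shows that the population and the easy half are both feasible.

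Exact coverage on these two groups forces coverage $1-\alpha$ on the other half. This requires size at least $(L-1)/2$ there, and so at least $(L-1)/4$ on the population. ∎

### Proof of Lemma 1

Let $\Theta=\{\theta\in[0,1]^{\mathcal Y}:\tau\sum_z\theta_z\le\frac14\}$. For any distribution $\nu$ on $\mathcal Y$, the vector $\theta_z=\psi(\nu_z/\tau)$ lies in $\Theta$, because $\psi(r)\le r/4$.

For this vector, every test has $\mathbb E_{y\sim\nu}r_j\le0$. For tests 1 and 2, sum the first bound of Lemma 2 over $H$ with $w=\frac12$, and over its complement with $w=v$. For tests 3 and 4, sum the second bound over $H$ with $w=u$, and over its complement with $w=\frac12$.

The function $\mathbb E_{y\sim\nu}\sum_jW_jr_j$ is affine in $\theta$ and in $\nu$, and both range over polytopes. The minimax theorem [17] gives one $\theta\in\Theta$ that makes it nonpositive for all $\nu$, including point masses. ∎

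### Proof of Theorem 3

Put $\Delta=(d\log(2n)+\log(2/\xi))/n$. All constants in $O(\cdot)$ are absolute.

**Step 1: discretization.** We use the net theorem [5, 13]. Suppose a class of events has at most $\Phi$ patterns on any $2n$ points, and $n\rho\ge8$. Then, with probability at least $1-2\Phi2^{-n\rho/2}$, every event in the class with probability above $\rho$ contains one of $n$ i.i.d. observations.

Sauer's lemma [18] bounds the number of patterns of $\mathcal G$ on $m$ points by $(m+1)^d$. So symmetric differences of groups have at most $(2n+1)^{2d}$ patterns. Score intervals have at most $(2n+1)^2$. With probability at least $1-\xi/2$, every event of either kind that misses the first sample therefore has probability $O(\Delta)$.

Condition on a first sample with this property. The number of tests is $J\le4(n+1)^{d+1}$.

**Step 2: the tests generalize.** All values of $A$ and $B$ lie in $[0,2]$. This follows from $\tau|H|\le1$ on active pairs, from $\tau\sum_z\theta_z\le\frac14$, and from $4v^2\tau L\le2v\alpha\le\frac12$. In particular, the weights stay positive.

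By Lemma 1, the total weight never increases. Thus $\prod_i(1+\eta r_{j,i})\le J$ for every test $j$.

Write $\mathbb E_i$ for expectation given the observations before round $i$. The bound $(1+s)^{-1}\le1-s+2s^2$ for $s\ge-\frac12$ shows that

$$\prod_{i=1}^n\frac{\exp\big(\eta\,\mathbb E_ir_{j,i}-2\eta^2\,\mathbb E_ir_{j,i}^2\big)}{1+\eta r_{j,i}}$$

has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\xi/2$ it is at most $2J/\xi$ for every $j$.

Let $\bar A_j,\bar B_j$ be the population means of $A_j,B_j$ under $\hat\theta$. Both $A_j$ and $B_j$ are affine in $\theta$, and $r^2\le2(A+B)$. Taking logarithms therefore gives

$$\bar A_j-\bar B_j\le4\eta(\bar A_j+\bar B_j)+\frac{\log(2J^2/\xi)}{\eta n}.$$

Since $\eta\le\frac18$, rearranging gives

$$\bar A_j-\bar B_j\le16\eta\min\{\bar A_j,\bar B_j\}+O(\Delta/\eta) \tag{11}$$

when $\bar A_j\ge\bar B_j$. Otherwise (11) is trivial.

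**Step 3: a fixed group.** Let $g\in\mathcal G$ have $\lambda_g\le\lambda$. Let $g'\in\mathcal G_0$ be its representative, and let $t$ be the largest element of $T_0$ with $t\le q_g$. With $H=C_t(X)$, Step 1 gives $\mathbb P(X\in g\triangle g')=O(\Delta)$ and

$$\mathbb P(Y\notin H\mid X\in g)\le\alpha+O(\Delta/p_g),\qquad \mathbb E\big[|H|\,\big|\,X\in g\big]\le\lambda. \tag{12}$$

Because $A$ and $B$ are bounded, (11) also holds for the four tests formed from $(g,t)$. For these tests, (12) and $v\le a$ give

$$\bar B_1\le p_g\bar\varepsilon,\qquad \bar A_2\le2p_g\bar\varepsilon+O(\Delta),\qquad \bar B_3+\bar B_4\le p_gN_\tau(\alpha,\lambda)+O(\Delta). \tag{13}$$

For every $x\in g$ and every $y$,

$$1-\hat\theta(x,y)\le M_\tau\big(\mathbf 1\{y\notin H\},|H|\big)+r_1+r_2,$$

$$\tau\sum_z\hat\theta(x,z)\le N_\tau\big(\mathbf 1\{y\notin H\},|H|\big)+r_3+r_4 .$$

These are identities when the pair is active. When it is inactive, the residuals vanish and $\tau|H|>1$. Then $M_\tau>1$ and $N_\tau\ge(1-u)^2\ge\frac14$, so both inequalities hold again.

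Take expectations given $X\in g$ and use (11)–(13):

$$m_g(\hat\theta)\le M_\tau(\alpha,\lambda)+48\eta\bar\varepsilon+O\Big(\frac\Delta{\eta p_g}\Big),$$

$$\tau\ell_g(\hat\theta)\le(1+16\eta)N_\tau(\alpha,\lambda)+O\Big(\frac\Delta{\eta p_g}\Big).$$

For $C$ large enough, both remainders are at most $\gamma\bar\varepsilon/8$. By (4) and the choice of $\tau$,

$$M_\tau(\alpha,\lambda)\le\alpha+\varepsilon-\gamma\bar\varepsilon/4,\qquad N_\tau(\alpha,\lambda)\le\tau_0(\lambda+\delta).$$

Since $48\eta\le\gamma/8$, we get $m_g(\hat\theta)\le\alpha+\varepsilon$. Since $\bar\varepsilon=\tau_0\lambda$, we also get

$$\ell_g(\hat\theta)\le\frac{1+\gamma/4}{1-\gamma/4}(\lambda+\delta)\le(1+\gamma)(\lambda+\delta).\qquad∎$$

### Proof of Theorem 4

**Step 1: construction.** Put

$$k=\lceil16(\lambda+\delta)\rceil,\quad \mu=\frac{\lambda-1}k\le\frac1{16},\quad \phi=\frac{16\bar\varepsilon}\mu,\quad D=d\,\big\lceil\max\{1/\alpha,1/\mu\}\big\rceil .$$

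From $\Pi=\frac14$ and (3), we have $\delta\le\frac12\sqrt{\lambda L}$, $\bar\varepsilon\le\frac12\sqrt\alpha$ and $a^2\ge\lambda/(4(L-\lambda))$. Also $\phi\le544\,\bar\varepsilon(1+b)=544(\bar\varepsilon+\alpha/4)$. So for small $c_0$,

$$k\le L-1,\qquad \phi\le1,\qquad \lambda/(L-\lambda)\le a. \tag{14}$$

Choose $I\subseteq\{1,\dots,D\}$ uniformly among sets of size $d$. The distribution has the following atoms.

- Atoms $1,\dots,D$ have mass $p\mu/d$ each. An observation at one of them is *flagged* independently with probability $\phi$. Its label is uniform on $\{1,\dots,k\}$ if it is flagged and its atom lies in $I$. Otherwise its label is $0$.
- An atom $*$ has mass $p(1-\mu)$. Its label is uniform on the nonzero labels with probability $\alpha/(1-\mu)$, and is $0$ otherwise.
- An easy atom has the remaining mass, which is positive because $p\le\alpha\le c_0$.

Give label $0$ score $0$. Give labels $1,\dots,k$ score $1$ at atoms $1,\dots,D$. All other scores are $2$.

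Let $\mathcal G$ consist of $g_0=\{1,\dots,D\}$ and all sets $I'\cup\{*\}$ with $I'\subseteq g_0$ and $|I'|=d$. Its VC dimension is at most $d+1$. The groups $g_0$ and $I\cup\{*\}$ have mass at least $p$. Both have $\lambda_g\le\lambda$, as the thresholds $0$ and $1$ respectively show.

**Step 2: what success requires.** For the output policy, let $\theta_i$ be the mean inclusion probability of labels $1,\dots,k$ at atom $i$. Let $\theta_*$ be that of the nonzero labels at $*$.

The size cap on $g_0$ requires the event $E=\{\sum_{i\le D}\theta_i\le D/8\}$.

The size cap on $I\cup\{*\}$ gives $\theta_*\le4(\lambda+\delta)/(L-\lambda)$. By (14), this implies $\varepsilon+\alpha\theta_*\le8\bar\varepsilon$. Coverage on the same group requires

$$16\bar\varepsilon\Big(1-\frac1d\sum_{i\in I}\theta_i\Big)\le\varepsilon+\alpha\theta_* .$$

Success therefore requires both $E$ and $\frac1d\sum_{i\in I}\theta_i\ge\frac12$.

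**Step 3: the sample reveals too little.** Let $U\subseteq g_0$ be the set of atoms with no flagged observation. It is independent of $I$, and

$$\mathbb P(i\notin U)\le np\mu\phi/d=16np\bar\varepsilon/d\le\tfrac18.$$

Condition on the sample, the flags, the procedure's randomness and $I\setminus U$. Then $I\cap U$ is a uniformly random subset of $U$ of known size. Also $\mathbb E[\,|I\cap U|\mid U]=d|U|/D$. With the convention $0/0=0$,

$$\mathbb E\Big[\mathbf 1_E\,\frac1d\sum_{i\in I}\theta_i\Big]\le\frac{\mathbb E|I\setminus U|}d+\frac D8\,\mathbb E\Big[\frac{|I\cap U|}{d\,|U|}\Big]\le\frac14 .$$

By Markov's inequality, the success probability averaged over $I$ is at most $\frac12$. Some fixed $I$ therefore gives failure probability at least $\frac12$. ∎
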